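# False Links Form Communities in a Time-Varying Network for Cryptocurrencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive network links two assets when the adaptive Lasso selects the lagged return of one as a predictor of the other. We ask what spectral clustering finds in this network when nothing is predictable. For serially independent Gaussian returns with a factor structure, we derive an operator-norm approximation of the regularized Laplacian. It holds for every logarithmic penalty below an explicit critical level, above which almost every regression selects nothing. Every link is false, yet spectral co-clustering exactly recovers the groups of assets with equal loadings, and for fixed nonzero loadings the singular value gap is asymptotically maximal. One factor can generate any number of communities. For continuously distributed loadings, the number of large singular values diverges according to a Weyl law. The receiving communities persist over time, whereas the sending communities are redrawn in each new window.

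## 1 Introduction

Links between financial assets are rarely observed. They are commonly estimated from lagged regressions and then analyzed as a network (Billio et al., 2012). Guo, Härdle, and Tao (2021), henceforth GHT, take this approach to cryptocurrencies (cryptos). They regress each of 182 daily returns on the other lagged returns over a 360-day rolling window and keep the links selected by the adaptive Lasso. They model the result as a blockmodel with independent edges, cluster it, and interpret the communities as channels of information propagation.

What does this procedure return when no crypto predicts any other? Every link is then a false discovery, and all false links turn out to be asymptotically equally likely. One might therefore expect an Erdős–Rényi graph with no communities. We show that this expectation fails as soon as returns share a common factor, even a completely unpredictable one.

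The reason is that false discoveries are dependent. In any window, the idiosyncratic returns of a few cryptos happen to correlate with the next day's factors, and many regressions select these cryptos together. Because selection is a rare event, it nearly determines the chance correlation, which must be proportional to the loading vector of the selecting crypto. Cryptos with different loadings therefore draw their predictors from almost disjoint pools.

We obtain three main results. First, we approximate the regularized Laplacian of the estimated network, in operator norm, by that of an explicit latent position model (Theorem 1). The result concerns the adaptive Lasso itself, with least squares weights, with each series serving as both response and regressor, and with the number of cryptos allowed to be proportional to the window length.

Second, when the loadings take finitely many values up to sign, spectral co-clustering recovers their level sets without a single error (Theorem 2).

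Third, we determine the spectrum (Theorem 3). With $K$ fixed nonzero loading levels, $K$ singular values tend to $1/\sqrt2$ and the rest vanish. With continuously distributed loadings on $q$ factors, the number of large singular values is of order $(\log N)^{q/2}$, and we find the constant. We also give a statistic that separates these communities from those of a stable blockmodel (Theorem 4).

This paper is related to the literature on community detection in time series. Rohe et al. (2016), Pensky and Zhang (2019), and GHT prove consistency when the edges follow a blockmodel. Guðmundsson and Brownlees (2021) and Kim and Baek (2026) account for estimation error when the blocks lie in the coefficients of a vector autoregression. Martin et al. (2026) obtain exact recovery in such models from the sample covariance matrix. These guarantees require a true network signal that dominates the error, and they are silent when that signal is zero. We analyze the error itself and show that it has exactly recoverable communities.

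The paper also contributes to the study of spurious networks. The closest work is Cantwell et al. (2020), who threshold an exchangeable Gaussian array and find heavy-tailed degrees but no community structure. Bialonski et al. (2011) and Amed and Banerjee (2026) study spurious topology and spurious turnover. Factors are also known to create false links by confounding (Juodis et al., 2026). That channel is absent here, since every lagged covariance is zero. Conditioning on realized factors to count correlated false rejections is an idea of Efron (2007) and Fan et al. (2012). Our proofs also use the primal–dual witness method (Wainwright, 2009), leave-one-out comparisons (El Karoui et al., 2013), and the trace method of Kac et al. (1953).

Section 2 defines the market and the network. Section 3 states the main results, Section 4 discusses their economic meaning, and Section 5 concludes. The proofs are in the supplementary appendix.

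## 2 Construction of the Network

We let $N\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability is at least $1-N^{-D}$ for large $N$. Such statements hold simultaneously over polynomially many dates.

### 2.1 A market without predictability

**Assumption 1.** Up to the location and scale of each series,
$$r_{it}=\ell_i^\top f_t+\sigma_i\varepsilon_{it},\qquad \sigma_i^2=1-\|\ell_i\|^2,\qquad i=1,\dots,N.$$
The coordinates of the $f_t\in\mathbb R^q$ and the $\varepsilon_{it}$ are independent standard normal variables, and $q$ is fixed. The loadings are deterministic, $\max_i\|\ell_i\|$ is bounded away from one, and
$$\omega:=\lambda_{\min}\Big(N^{-1}\sum_i\ell_i\ell_i^\top\Big)\ge N^{-o(1)}.$$

Returns are independent over time, so the true predictive network is empty.

### 2.2 The network of false discoveries

On date $t$, standardize each series over days $t-n,\dots,t$. For each $i$, compute the adaptive Lasso (Zou, 2006) with exponent one:
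$$\min_{a,b}\ \sum_{k=t-n}^{t-1}\Big(r^s_{i,k+1}-a-\sum_{j\ne i}b_jr^s_{j,k}\Big)^2+\lambda\sum_{j\ne i}\frac{|b_j|}{|\hat b^{LS}_{ij}|}.\tag{1}$$
Here $\hat b^{LS}_{ij}$ are the least squares coefficients of the same regression. Set $A_t(j,i)=1$ if regression $i$ selects $j$, and $A_t(j,i)=0$ otherwise. The regularized Laplacian is $L_t=D_R^{-1/2}A_tD_C^{-1/2}$. The diagonal matrices $D_R$ and $D_C$ contain the row and column sums of $A_t$, each increased by the average degree.

Suppose that $N/n\to\gamma\in[0,1)$ and $\lambda/\log N\to\theta>0$, and put
$$\theta^*=2+2(1-\gamma)^{-1/2}.$$

**Proposition 1.** *Let Assumption 1 hold. If $\theta<\theta^*$, then w.o.p. every in-degree is $N^{1-\theta/\theta^*+o(1)}$. If $\theta>\theta^*$, the fraction of cryptos with an incoming link tends to zero in probability.*

We study the whole of the first regime.

**Assumption 2.** $N/n\to\gamma\in[0,1)$ and $\lambda/\log N\to\theta\in(0,\theta^*)$.

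As in GHT, the network may be smoothed over past dates: $\widehat L_t=\sum_{k=0}^rw_kL_{t-k}$.

**Assumption 3.** $\sum_kw_k=1$, $\sum_k|w_k|\le C$, and $r\le N^{1-c}$ for constants $c,C>0$. The weights may be negative and may depend on the data.

The *column communities* are computed from the $K$ leading right singular vectors of $\widehat L_t$. We normalize the rows of this $N\times K$ matrix, find a constant-factor approximate $k$-medians or $k$-means solution, and assign each row to its nearest center. This is the algorithm of GHT with the covariate weight set to zero.

## 3 Communities in the Network

### 3.1 A latent position model

Define
$$\kappa=\Big(1-\frac N{n-1}\Big)^{-1/2},\qquad \Phi(z)=(\kappa+1)z_1^2-(\kappa-1)z_2^2,\qquad \tau^2=\frac\lambda{\kappa+1}.$$
Thus $\tau\asymp\sqrt{\log N}$. For a standard Gaussian $Z\in\mathbb R^2$, put $\mathcal E=\{|\Phi(Z)|>\lambda\}$, $p=\Pr(\mathcal E)$, and $d=Np$. Two coordinates appear because selection depends on the product of a marginal score and a least squares coefficient.

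Let $g\in\mathbb R^{2\times q}$ have rows $g_1,g_2$, and let $\xi\in\mathbb R^2$ be standard Gaussian. Set
$$\pi_\ell(g)=\Pr\Big\{\big|\Phi\big(g\ell+\sqrt{1-\|\ell\|^2}\,\xi\big)\big|>\lambda\Big\},\qquad W_\ell=\frac{\pi_\ell}p,\qquad \overline W=\frac1N\sum_iW_{\ell_i}.$$
We will see that $\pi_\ell(g)$ approximates the probability that a sender at position $g$ links to a receiver with loading $\ell$. Note that $W_{-\ell}=W_\ell$.

Let $\mu_0$ be the standard Gaussian law on $\mathbb R^{2\times q}$, and let $\mu_\ell$ have density $W_\ell$ with respect to $\mu_0$. By Gaussian conditioning, with an independent $\widetilde\Gamma\sim\mu_0$,
$$\mu_\ell\ \text{ is the law of }\ Z\ell^\top+\widetilde\Gamma(I-\ell\ell^\top)^{1/2}\ \text{ given }\mathcal E.\tag{2}$$
Given $\mathcal E$, the variable $|Z_1|$ is close to $\tau$. A typical sender to crypto $i$ therefore has $g_1=\pm\tau\ell_i+O_P(1)$.

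Finally, define the deterministic matrix
$$\mathcal Q(i,i')=\frac1N\int\frac{W_{\ell_i}W_{\ell_{i'}}}{1+\overline W}\,d\mu_0 .$$
It is positive semidefinite and has nonnegative entries and row sums at most one. Hence $\|\mathcal Q\|\le1$.

**Theorem 1.** *Under Assumptions 1–3 there is $\delta>0$ with the following property. From the returns in window $t$ and auxiliary randomness, one can construct independent $\Gamma_{1,t},\dots,\Gamma_{N,t}\sim\mu_0$ such that*
$$\mathcal L_t(j,i)=\frac{W_{\ell_i}(\Gamma_{j,t})}{N\sqrt{2\{1+\overline W(\Gamma_{j,t})\}}}$$
*satisfies, w.o.p.,*
$$\|\widehat L_t-\mathcal L_t\|\le N^{-\delta},\qquad \|2\widehat L_t^\top\widehat L_t-\mathcal Q\|\le N^{-\delta}.\tag{3}$$
*Moreover, for each deterministic set $\mathcal C$ of cryptos, w.o.p.,*
$$\|(2\widehat L_t^\top\widehat L_t-\mathcal Q)\mathbf 1_{\mathcal C}\|_\infty\le N^{-\delta}.\tag{4}$$

**Remark 1.** The approximation does not depend on the smoothing weights, so smoothing over $N^{1-c}$ days does not average the false links away. Longer estimation windows do not remove them either, since $\gamma=0$ is allowed.

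### 3.2 Classification consistency

**Assumption 4.** The cryptos form a fixed number $K\ge2$ of classes, each of size at least $cN$, and $\ell_i=\pm\beta_k$ in class $k$. The separation
$$\Delta=\min_{k\ne l}\min\{\|\beta_k-\beta_l\|,\|\beta_k+\beta_l\|\}$$
is at least $N^{-o(1)}$.

Write $s_1\ge s_2\ge\cdots$ for the singular values of $\widehat L_t$.

**Theorem 2.** *Under Assumptions 1–4, w.o.p., $s_K\ge c\Delta^{4(K-1)}$, $s_{K+1}\le N^{-\delta}$, and the column communities coincide exactly with the $K$ classes.*

**Remark 2.** No relation between $K$ and $q$ is required. Take one market factor and four classes with loadings $0.2$, $0.4$, $0.6$, and $0.8$. The correlation matrix has one diverging eigenvalue. The network nevertheless has four communities, and the algorithm returns the same four on every date.

### 3.3 The number of communities

**Theorem 3.** *Let Assumptions 1–3 hold. All limits are in probability.*

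*(i) Let Assumption 4 hold. If $\tau\Delta\to\infty$ and $\tau\min_k\|\beta_k\|\to\infty$, then $s_1,\dots,s_K\to1/\sqrt2$. If $\tau\Delta\to0$, then $s_K\to0$.*

*(ii) Let $\mathcal B$ be a compact convex subset of the open unit ball of $\mathbb R^q$, with nonempty interior and $0\notin\mathcal B$. Let $\nu$ be a continuous positive probability density on $\mathcal B$. Suppose that $\mathcal B$ can be partitioned into $N$ cells of $\nu$-mass $1/N$, with the $i$th cell contained in the ball of radius $N^{-c}$ around $\ell_i$. Then, for every $x\in(0,1)$,*
$$\frac{\#\{k:2s_k^2>x\}}{\tau^q}\longrightarrow\frac{\{\log(1/x)\}^{q/2}}{(4\pi)^{q/2}\,\Gamma(q/2+1)}\int_{\mathcal B}\frac{d\ell}{\sqrt{1-\|\ell\|^2}}.\tag{5}$$

**Remark 3.** A graph with equal in-degrees has $\|L_t\|\le1/\sqrt2$, and the in-degrees here are asymptotically equal. The gap in (i) is therefore as large as possible. For comparison, $K$ disconnected blocks in which all in- and out-degrees are equal give singular values of only $1/2$.

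**Remark 4.** The integral in (5) is the area of the part of the unit sphere lying above $\mathcal B$. Thus (5) is Weyl's law for a heat operator on that region at time $\tau^{-2}$. With one factor and loadings at the quantiles of a density on $[a,b]\subset(0,1)$, the count is asymptotic to
$$\frac\tau\pi\sqrt{\log(1/x)}\,(\arcsin b-\arcsin a).$$
Every fixed singular value then tends to $1/\sqrt2$, so no fixed number of communities describes the network.

## 4 Economic Implications

### 4.1 Risk diversification

GHT compare future return correlations within and across communities. Suppose that there are $K$ sectors of comparable size, with correlation $\rho_0\ge0$ across sectors and $\rho_0+\rho_1<1$ within them, where $\rho_1>0$. This is Assumption 1 with $q=K$. By Theorem 2 the estimated communities are the sectors, so the population correlation within each community exceeds that across communities by $\rho_1$. The diversification benefit is real, but it requires no information propagation.

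With one factor and positive loadings, the difference for community $k$ is $\beta_k(\beta_k-\bar\beta_{-k})$, where $\bar\beta_{-k}$ is the mean loading outside it. It is positive for the most correlated community and negative for the least correlated one. The network-only benchmark in Table 3 of GHT has this sign pattern, although that comparison is not a test.

### 4.2 Information leaders

The false network also has apparent leaders. Unlike the column communities, they do not last.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\min_i\|\ell_i\|\ge c_0>0$. There is $\delta>0$ such that, w.o.p., at most $N^{1-\delta}$ cryptos send all but a fraction $N^{-\delta}$ of the links of $A_t$. If $|t-t'|>n$, then in probability*
$$\|L_tL_{t'}^\top\|\to\tfrac12,\qquad \|L_t^\top L_{t'}\|\to0 .$$

If instead $L_t$ and $L_{t'}$ concentrate around the same population Laplacian, as in a stable blockmodel, the two norms agree asymptotically. Their ratio on disjoint windows therefore separates the two cases. Stability of the column communities does not.

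## 5 Conclusions

A predictive network can have large, well separated, and persistent communities although all its links are false. They are the level sets of the contemporaneous factor loadings. Evidence for information propagation should come from features that this null market lacks, such as senders that persist across disjoint windows.

Our results assume Gaussian returns and a common deterministic penalty. They do not cover cross-validated penalties, the boundary $\theta=\theta^*$, or the effect of covariates on the partition. The limits in Theorem 3 are governed by $\log N$ and may be poor approximations at $N=182$. We make no claim that actual crypto returns are unpredictable, and our model does not account for the momentum profits that GHT report.

## References

Amed, S. and S. Banerjee (2026). Noise-adjusted turnover in estimated networks. arXiv:2609.20044.

Bialonski, S., M. Wendler, and K. Lehnertz (2011). Unraveling spurious properties of interaction networks with tailored random networks. *PLoS ONE* 6, e22826.

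Billio, M., M. Getmansky, A. Lo, and L. Pelizzon (2012). Econometric measures of connectedness and systemic risk in the finance and insurance sectors. *J. Financ. Econ.* 104, 535–559.

Cantwell, G., Y. Liu, B. Maier, A. Schwarze, C. Serván, J. Snyder, and G. St-Onge (2020). Thresholding normally distributed data creates complex networks. *Phys. Rev. E* 101, 062302.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102, 93–103.

El Karoui, N., D. Bean, P. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *PNAS* 110, 14557–14562.

Fan, J., X. Han, and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107, 1019–1035.

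Guðmundsson, G. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *J. Econometrics* 225, 2–26.

Guo, L., W. K. Härdle, and Y. Tao (2021). A time-varying network for cryptocurrencies. arXiv:2108.11921.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Juodis, A., G. Kapetanios, and V. Sarafidis (2026). Estimation and inference for latent dual networks using high-dimensional IV screening. arXiv:2607.13862.

Kac, M., W. Murdock, and G. Szegő (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* 2, 767–800.

Kim, Y. and C. Baek (2026). Latent community paths in VAR-type models via dynamic directed spectral co-clustering. arXiv:2604.12563.

Martin, B., J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

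Pensky, M. and T. Zhang (2019). Spectral clustering in the dynamic stochastic block model. *Electron. J. Stat.* 13, 678–709.

Rohe, K., T. Qin, and B. Yu (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *PNAS* 113, 12679–12684.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18(82).

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

---

# Supplementary Appendix

Section A proves Proposition 1, Section B proves the theorems, and Section C contains the lemmas on which both rely.

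We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le N^aY$ w.o.p. for every $a>0$. The symbol $\epsilon$ denotes a deterministic quantity $N^{-c}$. The constants $c,C>0$ may change from line to line. Bounds on random quantities hold w.o.p., uniformly over the polynomially many indices involved. Under Assumption 2, Lemma 1 gives $p\le\epsilon$ and $1/d\le\epsilon$.

Put $m=n-1$ and
$$\Theta=\frac1{\sqrt{2\kappa}}\begin{pmatrix}\sqrt{\kappa+1}&\sqrt{\kappa-1}\\ \kappa\sqrt{\kappa+1}&-\kappa\sqrt{\kappa-1}\end{pmatrix}.$$
Then $\Theta\Theta^\top=\begin{pmatrix}1&1\\1&\kappa^2\end{pmatrix}$ and $\Phi(z)=2(\Theta z)_1(\Theta z)_2$. For a matrix $E$ of full column rank, $E^+=(E^\top E)^{-1}E^\top$.

We use four standard facts.

- **(F1)** An $m\times k$ matrix with independent $N(0,1/m)$ entries and $k\le(1-c)m$ has all singular values in $[c',C]$ (Davidson and Szarek, 2001).
- **(F2)** If $H$ is a fixed symmetric matrix and $Y$ is standard Gaussian with $k$ columns, then $Y^\top HY-\operatorname{tr}(H)I\prec\sqrt k\|H\|_F+k\|H\|$. This is the Hanson–Wright inequality applied on a net (Rudelson and Vershynin, 2013).
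- **(F3)** Independent centered matrices $M_j$ of polynomial size with $\|M_j\|\le b$ satisfy $\sum M_j\prec\sqrt v+b$, where $v=\|\sum\mathbb EM_jM_j^\top\|\vee\|\sum\mathbb EM_j^\top M_j\|$ (Tropp, 2012). This includes the scalar case.
- **(F4)** Let $w\in\mathbb R^k$ have a law invariant under all orthogonal maps that fix a subspace $V$ pointwise, where $\dim V\le k/2$. Then $x^\top w\prec\|w\|(\|P_Vx\|+\|x\|/\sqrt k)$ for fixed $x$. Indeed, the component of $w$ in $V^\perp$ has a uniform direction.

## A Choice of the Tuning Parameter

*Proof of Proposition 1.* For $\theta<\theta^*$, Step 1 of Section B.1 shows that all in-degrees are $d\{1+O(\epsilon)\}$. Lemma 1 gives $d=N^{1-\theta/\theta^*+o(1)}$.

For $\theta>\theta^*$, use the notation and Step 1 of the proof of Lemma 4, which do not depend on $\theta$. Regression $i$ selects nothing if $2|x_j^\top y|\,|\tilde v_j|\le\tilde\lambda$ for all $j$. We have $x_j^\top y=u_j+a_j^\top F^\top y$ and $F^\top y=O_P(1)$. By Lemma 3,
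$$\max_j2|x_j^\top y|\,|\tilde v_j|\le\max_j|\Phi(Z_j)|+O_P(\sqrt{\log N})$$
for standard Gaussian $Z_j$. By Lemma 1 and a union bound, this is at most $\{\theta^*+o_P(1)\}\log N$. Hence the probability that $i$ has an incoming link tends to zero uniformly in $i$. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 1

Take $\Gamma_j$ from Lemma 5. Fix $t'\in[t-r,t]$ and write $A=A_{t'}$. Put
$$P(j,i)=\pi_{\ell_i}(\Gamma_j),\qquad \mathcal D_j=d+\sum_iP(j,i)=d\{1+\overline W(\Gamma_j)\}.$$
Then $\mathcal L_t=(2d)^{-1/2}\mathcal D^{-1/2}P$, where $\mathcal D=\operatorname{diag}(\mathcal D_j)$.

For a set $I$, Lemma 5 provides positions $\Gamma'$ and arrays $A^\pm$ on $I^c\times I$. Given $\Gamma'$, each array has independent entries. By Lemma 2, their conditional means $P^\pm$ satisfy
$$|P^\pm(j,i)-P(j,i)|\le\epsilon\{P(j,i)+p\}.\tag{6}$$
Split the cryptos into $R=\lceil\sqrt d\rceil$ batches $I_1,\dots,I_R$ of nearly equal size.

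*Step 1: degrees.* Take $I=\{i\}$. Unconditionally, the entries of each of $A^\pm(\cdot,i)$ are independent with mean $p\{1+O(\epsilon)\}$. By (F3), column $i$ of $A$ sums to $d\{1+O(\epsilon)\}$, and its sum over the batch containing $i$ is at most $\epsilon d$. The same holds for $P$, whose entries in one column are independent, lie in $[0,1]$, and have mean $p$.

For row $j$, use the sets $I_b\setminus\{j\}$ and apply (F3) within each set, conditionally on its $\Gamma'$. By Cauchy–Schwarz, the $R$ deviations add up to $O_\prec(\sqrt{R\mathcal D_j}+R)$. Together with (6), this gives, for any deterministic $\mathcal C$,
$$\sum_{i\in\mathcal C}A(j,i)=\sum_{i\in\mathcal C}P(j,i)+O(\epsilon\mathcal D_j).\tag{7}$$
Hence $D_R(j,j)=\mathcal D_j\{1+O(\epsilon)\}$ and $D_C(i,i)=2d\{1+O(\epsilon)\}$.

*Step 2: operator norm.* If $M$ has absolute row sums at most $a\mathcal D_j$ and absolute column sums at most $bd$, then Cauchy–Schwarz gives
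$$\|\mathcal D^{-1/2}M\|\le\sqrt{abd}.\tag{8}$$
By Step 1, this bounds the contribution of the diagonal blocks $I_b\times I_b$ of $A-P$ by $\epsilon\sqrt d$.

Off these blocks, assemble $A^\pm$ and $P^\pm$ batch by batch, and write
$$A-P=(A-A^-)+(P^--P)+(A^--P^-).$$
The first term is nonnegative and has row sums at most $2\mathcal D_j$. Its column sums are at most those of $A^+-A^-$, which are binomial with mean at most $\epsilon d$. So (8) applies with $b=\epsilon$. By (6), it also applies to the second term.

For the third term, fix a batch and condition on its $\Gamma'$. Divide row $j$ by the square root of $d\{1+\overline W(\Gamma'_j)\}\asymp\mathcal D_j$. The resulting entries are independent, centered, and bounded by one. Their variances sum to $O(1)$ in each row and each column, so the block has norm $O_\prec(1)$ by (F3). The $R$ blocks together have norm $O_\prec(\sqrt R)$, which is at most $\epsilon\sqrt d$.

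Thus $\|\mathcal D^{-1/2}(A-P)\|\le\epsilon\sqrt d$. With Step 1, this yields $\|L_{t'}-\mathcal L_t\|\le\epsilon$. Summing with the weights $w_k$ proves the first part of (3).

Let $\zeta(g)\in\mathbb R^N$ have entries $W_{\ell_i}(g)/\sqrt{1+\overline W(g)}$. Then
$$2\mathcal L_t^\top\mathcal L_t=N^{-2}\sum_j\zeta(\Gamma_j)\zeta(\Gamma_j)^\top$$
has mean $\mathcal Q$. Since $W_\ell\le1/p$, each summand has norm at most $1/d$, and the variance parameter is at most $\|\mathcal Q\|/d$. So (F3) proves the second part of (3).

*Step 3: entrywise bound.* Put $h=N^{-1}\sum_{i'\in\mathcal C}W_{\ell_{i'}}/(1+\overline W)$, which takes values in $[0,1]$. For $t',t''\in[t-r,t]$, Step 1 and (7) give
$$(2L_{t'}^\top L_{t''}\mathbf 1_{\mathcal C})_i=d^{-1}\sum_jA_{t'}(j,i)\,h(\Gamma_j)+O(\epsilon).$$
Take $I=\{i\}$. Lemma 2 gives $h(\Gamma_j)=h(\Gamma_j')+O(\epsilon)$. For each sign, the variables $A^\pm(j,i)h(\Gamma'_j)$ are independent, lie in $[0,1]$, and have mean $p\{(\mathcal Q\mathbf 1_{\mathcal C})_i+O(\epsilon)\}$. Applying (F3) and summing with weights $w_kw_{k'}$ proves (4).

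The matrices $L_{t'}^\top L_{t''}$ are nonnegative. Taking $\mathcal C$ to be the set of all cryptos therefore also shows that
$$\|2\widehat L_t^\top\widehat L_t\|_{\infty\to\infty}\le C.\tag{9}$$
∎

### B.2 Proof of Theorem 2

The matrix $\mathcal L_t$ has at most $K$ distinct columns, so (3) gives $s_{K+1}\le N^{-\delta}$.

Write $\mu(\phi)=\int\phi\,d\mu$. Apply $a^2/b\ge2a\phi-b\phi^2$ with $a=N^{-1}\sum_ix_iW_{\ell_i}$ and $b=1+\overline W$. For every vector $x$ and test function $\phi$,
$$\frac{x^\top\mathcal Qx}N\ge\frac1N\sum_i\mu_{\ell_i}(2x_i\phi-\phi^2)-\mu_0(\phi^2).\tag{10}$$

*Step 1: the $K$th singular value.* Let $x$ equal $x_{(k)}$ on class $k$, with $\|x\|^2=N$. Consider the even polynomial
$$G(\ell)=\sum_kx_{(k)}\prod_{l\ne k}\frac{\|\ell-\beta_l\|^2\|\ell+\beta_l\|^2}{\|\beta_k-\beta_l\|^2\|\beta_k+\beta_l\|^2}=\sum_\alpha c_\alpha\ell^\alpha .$$
It satisfies $G(\ell_i)=x_i$ and $|c_\alpha|\le C\Delta^{-4(K-1)}$.

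In representation (2),
$$\mathbb E[e^{a^\top g_1-\|a\|^2/2}\mid Z]=e^{Z_1a^\top\ell-(a^\top\ell)^2/2}.$$
Comparing coefficients shows that the Hermite polynomials satisfy $\mu_\ell(\mathrm{He}_\alpha(g_1))=\ell^\alpha\mathfrak h_{|\alpha|}$, where $\mathfrak h_k=\mathbb E[\mathrm{He}_k(Z_1)\mid\mathcal E]$. For even $k$, Lemma 1 gives $\mathfrak h_k\sim\tau^k$. Hence $\phi=\sum_\alpha c_\alpha\mathrm{He}_\alpha(g_1)/\mathfrak h_{|\alpha|}$ satisfies
$$\mu_\ell(\phi)=G(\ell),\qquad\mu_\ell(\phi^2)\le C\Delta^{-8(K-1)}$$
uniformly in $\ell$, including $\ell=0$. Applying (10) to the best multiple of $\phi$ gives $\lambda_K(\mathcal Q)\ge c\Delta^{8(K-1)}\ge N^{-o(1)}$. The bound on $s_K$ follows from (3).

*Step 2: exact recovery.* Let $Q=2\widehat L_t^\top\widehat L_t$, and let the columns of $V_0$ be the normalized class indicators. Then $\mathcal Q=V_0MV_0^\top$, with $\|M\|\le1$ and $\|M^{-1}\|\le N^{o(1)}$.

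By (4), $QV_0-V_0M$ has entries $O(\epsilon N^{-1/2})$. By (9) and induction, so does $Q^kV_0M^{-k}-V_0$ for each fixed $k$. Let $\widehat V$ contain the $K$ leading eigenvectors of $Q$. Choose $k>1/\delta$, so that $\|(I-\widehat V\widehat V^\top)Q^k\|\le N^{-1}$. Then
$$V_1=\widehat V\widehat V^\top Q^kV_0M^{-k}$$
is also within $O(\epsilon N^{-1/2})$ of $V_0$ entrywise. In particular, $V_1^\top V_1=I+O(\epsilon)$. So the same entrywise bound holds for $V_1(V_1^\top V_1)^{-1/2}$, which equals $\widehat V$ times an orthogonal matrix.

The normalized rows of $\widehat V$ therefore lie within $\epsilon$ of $K$ orthonormal points, one for each class. The optimal clustering cost is at most $\epsilon N$. A solution with no center within $1/4$ of one of these points costs at least $cN$. Each point thus has its own center, and assignment to the nearest center is exact. ∎

### B.3 Proof of Theorem 3

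By (3), it suffices to study $\mathcal Q$.

*Part (i).* Inequality (10) can be written as
$$\frac{\|x\|^2-x^\top\mathcal Qx}N\le\frac1N\sum_i\mu_{\ell_i}\{(\phi-x_i)^2\}+\mu_0(\phi^2).\tag{11}$$
Take $x$ as in Section B.2. Find the point of $\{0,\pm\beta_1,\dots,\pm\beta_K\}$ nearest to $g_1/\tau$. Set $\phi(g)=x_{(k)}$ if this point is $\pm\beta_k$, and $\phi(g)=0$ otherwise. By (2) and Lemma 1, the right side of (11) tends to zero uniformly in $x$. Hence $\lambda_K(\mathcal Q)\to1$.

If $\tau\Delta\to0$, let $k,l$ attain $\Delta$. By (2), $\int|W_{\beta_k}-W_{\beta_l}|\,d\mu_0\to0$. Let $x$ equal the reciprocal class proportion on class $k$, minus the reciprocal class proportion on class $l$, and zero elsewhere. Since $W_{\beta_k}+W_{\beta_l}\le C\overline W$,
$$\frac{x^\top\mathcal Qx}N=\int\frac{(W_{\beta_k}-W_{\beta_l})^2}{1+\overline W}\,d\mu_0\to0 .$$
So $\lambda_K(\mathcal Q)\to0$.

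*Part (ii), Step 1: passing to an integral operator.* Put $W_\nu=\int W_\ell\,\nu(\ell)\,d\ell$. Let $\mathcal T:L^2(\nu)\to L^2(\mu_0)$ have kernel $W_\ell(g)/\sqrt{1+W_\nu(g)}$. Let $\mathcal T_N$ have kernel $\zeta_i(g)$ for $\ell$ in the $i$th cell. Then $\mathcal T_N^*\mathcal T_N$ and $\mathcal Q$ have the same nonzero eigenvalues.

By Lemma 2, the two kernels differ by at most $\epsilon\{\zeta_i(g)+1\}$ when $\|g\|\le\log N$. Elsewhere both are at most $1/p$, on a set of superpolynomially small measure. Hence $\|\mathcal T-\mathcal T_N\|\le\epsilon$. The limit in (5) is continuous in $x$, so it suffices to count the eigenvalues of $\mathcal T^*\mathcal T$. Its kernel is
$$\mathcal K(\ell,\ell')=\int\frac{W_\ell W_{\ell'}}{1+W_\nu}\,d\mu_0 .$$

*Step 2: a uniform bound.* Let $U=\{\ell'\in\mathcal B:\|\ell'-\ell\|\le1/\tau\}$. Convexity of $\mathcal B$ gives $\nu(U)\ge c\tau^{-q}$. By Jensen's inequality,
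$$\mathcal K(\ell,\ell)\le C\tau^q\sup_{\ell'\in U}\int\frac{W_\ell^2}{W_{\ell'}}\,d\mu_0 .$$
By (2), $\mu_\ell$ and $\mu_{\ell'}$ are mixtures, over the same $Z$, of uniformly nondegenerate Gaussians. Their means are at most $\|Z\|/\tau$ apart, and their covariances are $O(1/\tau)$ apart. Joint convexity of $a^2/b$ bounds the last integral by $C\,\mathbb E[e^{C\|Z\|^2/\tau^2}\mid\mathcal E]$, which is $O(1)$ by Lemma 1. Cauchy–Schwarz then gives $\mathcal K\le C\tau^q$ everywhere.

*Step 3: the local limit.* Let $\varphi_\ell$ be the density of $N(0,I-\ell\ell^\top)$. By (2), $\mu_\ell$ has Lebesgue density
$$\mathfrak m_\ell(g)=\mathbb E[\varphi_\ell(g_1-Z_1\ell)\,\varphi_\ell(g_2-Z_2\ell)\mid\mathcal E].$$
Fix an interior point $\ell$ of $\mathcal B$, and let $g=(\tau\ell+u,y)$ with $u,y$ fixed. Put $\psi(y)=\mathbb E\varphi_\ell(y-Z_2^\infty\ell)$, where $Z_2^\infty$ is the limit in Lemma 1. For fixed $h$, that lemma gives
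$$\mathfrak m_{\ell+h/\tau}(g)\to\tfrac12\varphi_\ell(u-h)\psi(y),$$
$$\tau^q\Big\{\mathfrak m_0(g)+\int\mathfrak m_{\ell'}(g)\nu(\ell')\,d\ell'\Big\}\to\tfrac12\nu(\ell)\psi(y).$$
For the second limit, note that $\tau^q\mathfrak m_0(g)\to0$ because $\ell\ne0$. Discard the event $|Z_1|<\tau/2$, which has conditional probability $O(e^{-c\tau^2})$. Then substitute $z=g_1-Z_1\ell'$ and use dominated convergence. Negative $Z_1$ contribute nothing in the limit because $-\ell\notin\mathcal B$.

Define
$$k_\tau(h,h')=\tau^{-q}\,\mathcal K(\ell+h/\tau,\ell+h'/\tau)\,\nu(\ell+h'/\tau),$$
with value zero if either point lies outside $\mathcal B$. Apply Fatou's lemma on the half-space $g_1^\top\ell>0$ and use the symmetry $g\mapsto-g$. This yields
$$\liminf k_\tau(h,h')\ge(\varphi_\ell*\varphi_\ell)(h-h').$$
The right side integrates to one in $h'$, while $\int k_\tau(h,h')\,dh'\le1$. Therefore $k_\tau(h,\cdot)$ converges to it in $L^1$ for every $h$.

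*Step 4: traces.* By induction, the $j$-fold iterate $k_\tau^{(j)}(0,\cdot)$ converges in $L^1$ to the density of $N(0,2j(I-\ell\ell^\top))$. The function $k_\tau(\cdot,0)$ is bounded by Step 2. By symmetry of $\mathcal K$, it converges locally in measure to $\varphi_\ell*\varphi_\ell$. So, for $j\ge2$,
$$k_\tau^{(j)}(0,0)\to(4\pi j)^{-q/2}(1-\|\ell\|^2)^{-1/2},$$
and the left side is bounded uniformly in $\ell$. Integrating over $\ell$ gives
$$\tau^{-q}\operatorname{tr}(\mathcal T^*\mathcal T)^j\to(4\pi j)^{-q/2}\int_{\mathcal B}(1-\|\ell\|^2)^{-1/2}\,d\ell .$$
The limit equals $-\int_0^1x^j\,d\mathcal N(x)$, where $\mathcal N(x)$ is the right side of (5).

Let $\lambda_k$ be the eigenvalues of $\mathcal T^*\mathcal T$. Moments determine finite measures on $[0,1]$, so $\tau^{-q}\sum_k\lambda_k^2\delta_{\lambda_k}$ converges weakly to the atomless measure $-x^2\,d\mathcal N(x)$. This proves (5). ∎

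### B.4 Proof of Theorem 4

Let $H=\{g:\|g_1\|>c_0\tau/2\}$. By (2) and Lemma 1, $\mu_0(H)\le\epsilon$ and $\mu_{\ell_i}(H^c)\le\epsilon$. By (F3), at most $\epsilon N$ positions $\Gamma_j$ lie in $H$. Also by (F3),
$$\sum_jp\overline W(\Gamma_j)\mathbf 1\{\Gamma_j\notin H\}\le\epsilon d.$$
By (7), the senders outside $H$ therefore account for at most $\epsilon Nd$ of the $Nd\{1+O(\epsilon)\}$ links.

Taking $x=\mathbf 1$ and $\phi=\mathbf 1_H$ in (11) gives $\|\mathcal Q\|\to1$. By (3),
$$\|L_tL_{t'}^\top\|=\|(L_t^\top L_t)^{1/2}(L_{t'}^\top L_{t'})^{1/2}\|\to\tfrac12 .$$

For $|t-t'|>n$ the windows are disjoint, so the two families of positions are independent. Apply (F3) as in Section B.1 to
$$2\mathcal L_t^\top\mathcal L_{t'}=N^{-2}\sum_j\zeta(\Gamma_{j,t})\zeta(\Gamma_{j,t'})^\top .$$
This matrix is within $\epsilon$ of $N^{-1}\bar\zeta\bar\zeta^\top$, where $\bar\zeta=\mu_0(\zeta)\in[0,1]^N$. Finally,
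$$N^{-1}\|\bar\zeta\|^2\le N^{-1}\sum_i\bar\zeta_i\le\mu_0\big(\overline W^{1/2}\big)\le\mu_0(H)^{1/2}+\max_i\mu_{\ell_i}(H^c)^{1/2}\le\epsilon .$$
∎

## C Technical Lemmas

**Lemma 1.** *As $\tau\to\infty$, $p\asymp\tau^{-1}e^{-\tau^2/2}$. Given $\mathcal E$, we have $|Z_1|-\tau\to0$ in probability, and $Z_2$ converges in law. For some $a>0$,*
$$\mathbb E\big[e^{a(|Z_1|-\tau)^2+aZ_2^2}\mid\mathcal E\big]\le C.$$

*Proof.* Put $\rho=(\kappa-1)/(\kappa+1)$, which converges and is at most some $\rho_*\in(0,1)$. Then $\mathcal E$ is the union of
$$\mathcal E_+=\{Z_1^2>\tau^2+\rho Z_2^2\},\qquad\mathcal E_-=\{\rho Z_2^2>\tau^2+Z_1^2\}.$$

By Mills' ratio, $\Pr(\mathcal E_+\mid Z_2=z)/\Pr(|Z_1|>\tau)$ is at most $e^{-\rho z^2/2}$, and is asymptotic to it for fixed $z$. Thus $\Pr(\mathcal E_+)\asymp\tau^{-1}e^{-\tau^2/2}$. Moreover, the density of $Z_2$ given $\mathcal E_+$ converges and is at most $Ce^{-z^2/2}$.

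Given $\mathcal E_+$ and $Z_2=z$, the variable $|Z_1|$ exceeds its lower limit $\sqrt{\tau^2+\rho z^2}$ by $x$ with probability at most $e^{-\tau x-x^2/2}$. That lower limit lies between $\tau$ and $\tau+\min(|z|,z^2/\tau)$. This proves all claims for $\mathcal E_+$.

Finally, $\Pr(\mathcal E_-)\le2e^{-\tau^2/(2\rho_*)}$. For small $a$, Hölder's inequality gives
$$\mathbb E[e^{a\tau^2+a\|Z\|^2};\mathcal E_-]\le Ce^{a\tau^2}\Pr(\mathcal E_-)^{1-4a}=o\{\Pr(\mathcal E_+)\}.$$
∎

**Lemma 2.** *Let $\|g\|\le\log N$, and let $\|\ell\|$ be bounded away from one. Suppose that $\|\Theta(g'-g)\|$, $\|\ell'-\ell\|$, and $|\lambda'-\lambda|$ are at most $\epsilon$. If $\pi'$ is defined with threshold $\lambda'$, then*
$$|\pi'_{\ell'}(g')-\pi_\ell(g)|\le\epsilon\{\pi_\ell(g)+p\}.$$

*Proof.* The event $\|\xi\|>\log N$ has superpolynomially small probability. Outside it, replacing $(g,\ell)$ by $(g',\ell')$ changes $\Phi$ by at most $\epsilon$. So it suffices to treat a change of threshold.

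Since $\Phi$ is homogeneous, a change of threshold amounts to rescaling the Gaussian vector $g\ell+\sqrt{1-\|\ell\|^2}\,\xi$ by $1+O(\epsilon)$. On the disc of radius $3\log N$, this changes its density by a factor $1+O(\epsilon\log^2N)$. The mass outside the disc is superpolynomially small. ∎

**Lemma 3.** *Let $E$ be $m\times N'$ with independent $N(0,1/m)$ entries, and let $Y$ be an independent $m\times k$ standard Gaussian matrix. Suppose that $k\le N^{1-c}$ and $0\le N-N'\le N^{1-c}$. On an extended probability space there are independent standard Gaussian $Z_{jh}\in\mathbb R^2$ with*
$$\max_{j,h}\Big\|\big((E^\top Y)_{jh},(E^+Y)_{jh}\big)^\top-\Theta Z_{jh}\Big\|\le\epsilon .$$

*Proof.* Let $M=[E^\top Y,E^+Y]$. The blocks of $M^\top M$ are $Y^\top HY$, with $H$ equal to $EE^\top$, $EE^+$, or $E^{+\top}E^+$. These matrices have rank $N'$ and bounded norm. Their traces divided by $N'$ are $1$, $1$, and $\kappa^2$, up to $O(\epsilon)$. For the last trace, note that each diagonal entry of $(E^\top E)^{-1}$ has the law of $m/\chi^2_{m-N'+1}$. By (F2),
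$$\|M^\top M/N'-\Sigma\|\le\epsilon,\qquad\Sigma=\Theta\Theta^\top\otimes I_k .$$

Replacing $E$ by $EO$, with $O$ orthogonal, replaces $M$ by $O^\top M$. Hence $M=U(M^\top M)^{1/2}$, where $U$ is a uniform orthonormal frame independent of $M^\top M$. Let $S$ be an independent standard $2k\times2k$ Wishart matrix with $N'$ degrees of freedom. Then $\Xi=US^{1/2}$ is standard Gaussian, and
$$M-\Xi\Sigma^{1/2}=U\{(M^\top M)^{1/2}-S^{1/2}\Sigma^{1/2}\}.$$
The matrix in braces has norm at most $\epsilon\sqrt N$, by (F2) and the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. By (F4), every entry on the right is at most $\epsilon$. The rows of $\Xi\Sigma^{1/2}$ are independent $N(0,\Sigma)$ vectors, which have the required form. ∎

For the last two lemmas, eliminate the intercept by identifying centered vectors in $\mathbb R^n$ with $\mathbb R^m$. Let $e_j$ and $F$ be the lagged idiosyncratic and factor series, divided by $\sqrt m$. Let $e'_j$ and $F'$ be the same series one day later, not divided by $\sqrt m$. The response of regression $i$ is $y_i=F'\ell_i+\sigma_ie_i'$. Write $E_J$ for the matrix with columns $e_j$, $j\in J$.

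**Lemma 4.** *Let Assumptions 1 and 2 hold. Let $I$ be deterministic with $i\in I$ and $|I|\le N^{1-c}$, and put $J=I^c$. W.o.p., for every $j\in J$, the statistic $S_{ji}=2|e_j^\top y_i|\,|(E_J^+y_i)_j|$ satisfies*
$$\mathbf 1\{S_{ji}>\lambda+\epsilon\}\le A(j,i)\le\mathbf 1\{S_{ji}>\lambda-\epsilon\}.$$

*Proof.* Write $y=y_i$, and let $E$ have columns $e_j$, $j\ne i$. Because the own lag is excluded, $E$ is independent of $(F,y)$.

Rescaling a regressor does not change the set selected by (1). Standardizing the response replaces $\lambda$ by $\tilde\lambda=\lambda+O_\prec(N^{-1/2})$. We may therefore use the design $X=E+FB^\top$, with columns $x_j$, where $B$ has the bounded rows $a_j=\ell_j/\sigma_j$. The objective becomes
$$\tfrac12\|y-Xb\|^2+\sum_j\tilde t_j|b_j|,\qquad\tilde t_j=\frac{\tilde\lambda}{2|\tilde v_j|},\quad\tilde v=X^+y.\tag{12}$$

Put $u=E^\top y$ and $v=E^+y$. Their entries are $O_\prec(1)$ by Lemma 3. Also $F^\top y\prec1$, since its entries are Gaussian quadratic forms with bounded mean and variance. By (F1), uniformly in $b$ and $\psi$,
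$$\|Eb+F\psi\|^2\asymp\|b\|^2+\|\psi\|^2.\tag{13}$$

*Step 1: the weights.* Let $\Pi=I-EE^+$. Given $(F,y)$, apply (F4) to $\Pi y$ with $V=\operatorname{span}(y)$. This gives $F^\top\Pi y\prec1$. For every $b$,
$$\|y-Xb\|^2-\|\Pi y\|^2=\|E(b-v)+FB^\top b\|^2-2y^\top\Pi FB^\top b .$$
Let $P_B$ project onto the columns of $B$. At $b=v-P_Bv$ the right side is $\|EP_Bv\|^2$, which is $O_\prec(1)$ by (F4). Since $\tilde v$ is the minimizer, (13) shows that both $\tilde v-v$ and $\psi=B^\top\tilde v$ have norm $O_\prec(1)$.

With $\eta=F^\top(y-X\tilde v)$, the normal equations give
$$\tilde v-v=-E^+F\psi+(E^\top E)^{-1}B\eta .$$
Thus $B\eta\prec1$, and Assumption 1 yields $\eta\prec N^{-1/2}$. By (F4), the entries of $E^+F$ are $O_\prec(N^{-1/2})$. Applying (F4) with $V$ spanned by one column of $B$ shows that the entries of $(E^\top E)^{-1}B$ are $O_\prec(1)$. Therefore
$$\|\tilde v-v\|_\infty\prec N^{-1/2}.\tag{14}$$

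*Step 2: a restricted problem.* Put
$$t_j=\frac\lambda{2|v_j|},\qquad T=\{j:2|u_jv_j|>\lambda-1\},\qquad T_0=\{j:2|u_jv_j|>\lambda\}.$$
By Lemmas 1–3, $d/2\le|T_0|\le|T|\le Cd$. On $T$ we have $1/|v_j|\prec1$, so (14) gives $\tilde t_j-t_j\prec N^{-1/2}$.

Let $b$ minimize (12) over vectors supported on $T$. For $U\subseteq T$, let $b^U$ be the minimizer over vectors supported on $U$, with weights $t_j$ in place of $\tilde t_j$. Comparison with zero gives
$$\tfrac12\|Xb\|^2\le u^\top b+y^\top FB^\top b .$$
By (13), $Xb$ and $B^\top b$ are $O_\prec(\sqrt d)$, and the same holds for every $b^U$. Strong convexity gives
$$\|X(b-b^T)\|^2\le\sum_{j\in T}|\tilde t_j-t_j|\,|b_j-b_j^T|.$$
Hence $X(b-b^T)$ and $b-b^T$ are $O_\prec(\sqrt p)$.

We claim that, for every $j$,
$$e_j^\top Xb=b_j+O_\prec\{\sqrt p\,(1+|b_j|)\}.\tag{15}$$
It suffices to prove this for $b^T$. Fix $j$. Let $\iota_k$ denote the coordinate vectors, and let $V$ be spanned by $u$, $v$, and the $\iota_k$ with $k\in T\setminus\{j\}$.

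Given $(F,y,u,v)$, the law of $E$ is invariant under $E\mapsto EO$ for orthogonal $O$ fixing $V$ pointwise. This map leaves the columns in $T\setminus\{j\}$ and their weights unchanged. It therefore leaves $Xb^{T\setminus\{j\}}$ unchanged, and (F4) applies to $w=E^\top Xb^{T\setminus\{j\}}$.

Unconditionally, $\operatorname{span}(u,v)$ is uniformly distributed, so it has an orthonormal basis with entries $O_\prec(N^{-1/2})$. Setting the coordinates in $T\setminus\{j\}$ to zero leaves this basis nearly orthonormal. Hence $P_V\iota_j\prec N^{-1/2}$, and
$$e_j^\top Xb^{T\setminus\{j\}}\prec\sqrt{d/N}=\sqrt p .$$
This proves (15) for $j\notin T$.

For $j\in T$, the vector $b^T-b_j^T\iota_j$ solves the problem on $T\setminus\{j\}$ with response $y-b_j^Tx_j$. For fixed weights, the fitted value is a proximal map of the response and so is 1-Lipschitz. Thus
$$z=X(b^T-b_j^T\iota_j-b^{T\setminus\{j\}})$$
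has norm at most $C|b_j^T|$. By (13), $z$ is a combination of the columns of $F$ and of the $e_k$, $k\in T\setminus\{j\}$, with coefficient norm at most $C|b_j^T|$. Each of these $O(d)$ vectors has inner product $O_\prec(N^{-1/2})$ with $e_j$. So $e_j^\top z\prec\sqrt p\,|b_j^T|$. Since $e_j^\top x_j=1+O_\prec(N^{-1/2})$, (15) follows.

*Step 3: the selected variables absorb the factor.* Put $h=F^\top(y-Xb)$. By (15),
$$x_j^\top(y-Xb)=u_j+a_j^\top h-b_j+\varrho_j,\qquad\varrho_j\prec\sqrt p\,(1+|b_j|).\tag{16}$$
Let $\operatorname{soft}(x;t)=\operatorname{sgn}(x)(|x|-t)_+$. The optimality conditions on $T$ read
$$b_j=\operatorname{soft}(u_j+a_j^\top h+\varrho_j;\tilde t_j).\tag{17}$$
Hence $b_j\prec1+\|h\|$, and
$$b_j=\operatorname{soft}(u_j+a_j^\top h;t_j)+O_\prec\{\sqrt p\,(1+\|h\|)\}.$$

The quantity $x\{\operatorname{soft}(u_j+x;t_j)-\operatorname{soft}(u_j;t_j)\}$ is nonnegative. It equals $x^2$ when $j\in T_0$ and $x$ has the sign of $u_j$. Multiplying the last display by $a_j^\top h$ and summing over $T$ therefore gives
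$$\sum_{j\in T_0}\{\operatorname{sgn}(u_j)a_j^\top h\}_+^2\le\|h\|\Big[\|B^\top b\|+\Big\|\sum_{j\in T_0}a_j\operatorname{soft}(u_j;t_j)\Big\|+O_\prec\{d\sqrt p\,(1+\|h\|)\}\Big].$$

The law of $(u,v)$ is invariant under signed permutations of the coordinates. Thus $T_0$ is uniform given its size, and the signs of the $u_j$ are independent and uniform given all the $|u_j|$ and $|v_j|$. By Hoeffding's inequality, the middle term in brackets is $O_\prec(\sqrt d)$.

For the left side, apply Hoeffding's inequality first to the signs and then to sampling without replacement (Hoeffding, 1963), on an $N^{-1}$-net of the unit sphere of $\mathbb R^q$. Simultaneously for all $h$, the left side is at least
$$\{\tfrac12|T_0|(\omega-1/N)-O_\prec(\sqrt d)\}\|h\|^2\ge d\omega\|h\|^2/5 .$$
Since $\omega\ge N^{-o(1)}$, we obtain $h\prec d^{-1/2}+\sqrt p$, and so $\|h\|\le\epsilon$.

For $j\notin T$, (14) and (16) now give
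$$2|\tilde v_j|\,|x_j^\top(y-Xb)|\le\lambda-1+\epsilon<\tilde\lambda .$$
So $b$ is the unique minimizer of the unrestricted problem (12). By (17), $j$ is selected if $2|u_jv_j|>\lambda+\epsilon$, and is not selected if $2|u_jv_j|\le\lambda-\epsilon$.

*Step 4: removing the batch.* Apply $E_J^+$ to $y=Ev+\Pi y$ to get
$$E_J^+y-v_J=E_J^+E_{I\setminus\{i\}}v_{I\setminus\{i\}}.\tag{18}$$
The right side has norm $O_\prec(\sqrt{|I|})$ and a rotation-invariant law in $\mathbb R^J$. By (F4), its entries are at most $\epsilon$. Hence $S_{ji}=2|u_jv_j|+O(\epsilon)$. ∎

**Lemma 5.** *Let Assumptions 1–3 hold. There are independent $\Gamma_1,\dots,\Gamma_N\sim\mu_0$, built from window $t$ and auxiliary randomness, with the following property. For each $t'\in[t-r,t]$ and each deterministic $I$ with $|I|\le N^{1-c}$, there are mutually independent standard Gaussian $\Gamma_j'\in\mathbb R^{2\times q}$ and $\xi_{ji}\in\mathbb R^2$, for $j\notin I$ and $i\in I$, such that w.o.p.*
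$$\|\Theta(\Gamma'_j-\Gamma_j)\|\le\epsilon,\qquad A^-(j,i)\le A_{t'}(j,i)\le A^+(j,i),$$
*where $A^\pm(j,i)=\mathbf 1\{|\Phi(\Gamma_j'\ell_i+\sigma_i\xi_{ji})|>\lambda\mp\epsilon\}$.*

No independence between different pairs $(t',I)$ is claimed or used.

*Proof.* Put $J=I^c$. In window $t'$, the matrix $Y=[F',(e_i')_{i\in I}]$ is standard Gaussian and independent of $E_J$. Apply Lemma 3. The columns belonging to $F'$ define the $\Gamma'_j$, and the other columns define the $\xi_{ji}$. By linearity,
$$S_{ji}=|\Phi(\Gamma_j'\ell_i+\sigma_i\xi_{ji})|+O(\epsilon),$$
so Lemma 4 gives the bounds on $A_{t'}$. Define $\Gamma_j$ by the same construction with $(t',I)=(t,\emptyset)$.

It remains to compare row $j\in J$ of $[E_J^\top F',E_J^+F']$ in window $t'$ with the corresponding row for $(t,\emptyset)$. Condition on all idiosyncratic returns. Each of the $2q$ difference vectors in $\mathbb R^J$ has the form $Mf$, where $f$ is the standard Gaussian vector of one factor's values over both windows. By (F1), $\|M\|\le C$.

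The centering projections of the two windows differ by a matrix of rank at most $2r+2$. The same is therefore true of the Gram matrices and of their inverses. As in (18), removing $I$ changes the rows of the pseudoinverse indexed by $J$ by a matrix of rank at most $|I|$. Hence $\operatorname{rank}M\le C(r+|I|+1)$, and
$$Mf\prec\sqrt{r+|I|+1}.$$

Rotating the idiosyncratic returns in $J$ by the same orthogonal matrix on all dates preserves their law and rotates $Mf$. By (F4), every entry of $Mf$ is at most $\epsilon$. Together with Lemma 3, this gives $\|\Theta(\Gamma'_j-\Gamma_j)\|\le\epsilon$. ∎
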